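\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\WMMS}{\mathsf{WMMS}}
\newcommand{\OWMMS}{\mathsf{OWMMS}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Pick}{\mathsf{Pick}}
\newcommand{\Halve}{\mathsf{Halve}}

\title{A Simple 4-Approximation for Weighted Maxmin Share\\
Allocation of Indivisible Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit weighted maxmin share (WMMS) fairness for indivisible chores and
agents with additive valuations. Aziz, Chan and Li used linear programming to
obtain a polynomial-time $(4+\epsilon)$-approximation to OWMMS, the best
relaxation of WMMS that an instance admits. We give a short, elementary proof
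of a stronger statement. For any shares and any number of chores, there is a
picking sequence, computable in polynomial time without the valuations, that
yields a $4$-WMMS allocation when each agent picks her least costly remaining
chore. The proof uses no linear program, no estimate of the WMMS values and no
outside result. It also improves the best previous WMMS ratio known to us,
which is about $4.124$.
\end{abstract}

\section{Introduction}

We study the division of indivisible chores among agents who are responsible
for unequal shares of the work. A natural benchmark for an agent in this
setting is her \emph{weighted maxmin share} (WMMS). She imagines that everybody
has her valuation, and splits the chores so that the heaviest load per unit of
share is as light as possible. Her WMMS is that load scaled by her own share.

The maxmin share is due to Budish~\cite{Bud11}. Farhadi et al.~\cite{FGH19}
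defined its weighted form for goods, and Aziz, Chan and Li~\cite{ACL19} carried
it over to chores. Since it may be impossible to give all agents their WMMS,
Aziz et al.\ relaxed the benchmarks by the least factor $\alpha^*\ge 1$ that
makes them attainable, and called the result \emph{optimal WMMS} (OWMMS). Their
main theorem~\cite[Theorem~1]{ACL19} states that, for additive valuations and
any $\epsilon>0$, a $(4+\epsilon)$-approximation to OWMMS can be computed in
polynomial time.

Their proof has several stages. The WMMS values are estimated using a
scheduling bound of Gonzalez, Ibarra and Sahni~\cite{GIS77}. A binary search is
then run over a family of linear programs. Lastly, an extreme point is rounded
by a matching, using the pseudoforest structure found by Lenstra, Shmoys and
Tardos~\cite{LST90}. This leads to the question that we address.
\emph{Can the same guarantee be reached by just letting the agents take turns
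to pick chores?}

\subsection*{Contributions}

We show that it can. For any number of agents with additive valuations and
arbitrary shares, we compute a $4$-WMMS allocation in polynomial time
(Theorem~\ref{thm:main}). As $\alpha^*\ge1$, this implies the theorem of Aziz
et al.\ in full, even with $\epsilon=0$. The order of the turns depends only on
the shares and the number of chores, so the algorithm needs only the agents'
rankings of the chores.

The proof alternates between two easy facts. First, any $k$ chores meet at most
$k$ bundles of an agent's ideal partition, so their cost is controlled by the
$k$ largest shares (Lemma~\ref{lem:few}). Second, $k$ agents can divide a set
of chores within any prescribed proportions if they may leave $k-1$ chores over
(Lemma~\ref{lem:pick}). We pass the leftovers to ever smaller groups of agents
with the largest shares, halving the total share involved each time. Both facts
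are proved below, and no cited result is used in any proof.

\section{Related Work}

The ratio $4+\epsilon$ for OWMMS can be lowered within the original framework.
Aziz et al.\ remark that a scheduling PTAS may replace their estimation step.
Li, Wang and Xing~\cite{LWX25} refine the analysis and compute a
$(2\alpha^*+\epsilon)$-WMMS allocation for any constant $\epsilon>0$, still
using a linear program and the rounding of~\cite{LST90}. That bound is better
than ours when $\alpha^*<2$ and $\epsilon$ is small, and we do not reprove it.

Another line of work seeks a WMMS ratio that holds on all additive instances.
Wang, Li and Lu~\cite{WLL24} obtained $O(\log n)$ with a picking sequence. Li
et al.~\cite{LWX25} proved that $12$-WMMS allocations exist, and Seddighin and
Seddighin~\cite{SS25} obtained $54/5$ with a layered moving knife. Nguyen,
Elbassioni and Rothe~\cite{NER26} reached $4.12424$ in polynomial time through
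a scheduling PTAS, linear programming duality and rounding. They also showed
that no ratio below $e$ holds on all instances. All of these upper bounds
exceed $4$ and $\alpha^*$ can equal $1$, so they do not imply the theorem
of~\cite{ACL19} for small $\epsilon$. The works closest to ours in method
are~\cite{WLL24}, whose sequence protects agents with small shares from the
worst chores, and~\cite{SS25}, which groups the agents into layers of
geometrically growing total share.

Our ingredients have familiar origins. Lemma~\ref{lem:few} is the classical
lower bound on the makespan of uniform processors; see, e.g.,~\cite{HLS77}.
Lemma~\ref{lem:pick} is a variant of weighted proportionality up to one
item~\cite{AMS20}. Its proof assigns turns in the manner of Jefferson's
apportionment method~\cite{BY82} and plays them backwards, as
in~\cite{FH22,WZZ23}; bounding a pick by its rank is standard~\cite{BL16}. The
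constant $4$ arises as in the doubling technique for online
algorithms~\cite{CK06}. Our contribution is the way the two lemmas are
combined: the second bounds the \emph{number} of leftover chores, and the first
turns this number into a bound on their \emph{cost}, so nothing extra is paid
for rounding.

\section{Preliminaries}

We first fix the model, which is that of~\cite{ACL19}, and then prove the one
property of WMMS that we need.

\subsection{Setting}

An instance has a set $N=\{1,\dots,n\}$ of agents and a set $M$ of $m$ chores.
Agent $i$ has a share $s_i>0$, where $\sum_{i\in N}s_i=1$, and an additive
valuation $V_i:2^M\to\mathbb{R}_{\le0}$. We call $D_i=-V_i$ her \emph{cost}
function. An allocation is a partition $X=\langle X_1,\dots,X_n\rangle$ of $M$
into possibly empty bundles, and $\Pi(M)$ is the set of all allocations. In
statements about running time, the input numbers are rationals written in
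binary.

We number the agents so that $s_1\ge s_2\ge\dots\ge s_n$, and write
$S_k=s_1+\dots+s_k$, with $S_0=0$.

\subsection{WMMS Fairness}

\begin{definition}[Weighted MMS]
The \emph{weighted maxmin share} of agent $i$ is
\[
\WMMS_i=\max_{P\in\Pi(M)}\,\min_{h\in N}\,V_i(P_h)\frac{s_i}{s_h}=-s_i\F_i,
\qquad\text{where}\quad
\F_i=\min_{P\in\Pi(M)}\,\max_{h\in N}\frac{D_i(P_h)}{s_h}.
\]
An allocation $X$ is \emph{$\alpha$-WMMS} if $V_i(X_i)\ge\alpha\WMMS_i$, that
is, $D_i(X_i)\le\alpha s_i\F_i$, for all $i\in N$.
\end{definition}

\begin{lemma}\label{lem:few}
For every agent $i$ we have $D_i(M)\le\F_i$. If $R\subseteq M$ and
$|R|\le k\le n$, then $D_i(R)\le S_k\F_i$.
\end{lemma}

\begin{proof}
Take a partition $P$ with $D_i(P_h)\le s_h\F_i$ for all $h\in N$. Summing over
$h$ gives the first claim. The set $R$ is covered by at most $k$ of the bundles
$P_h$, and any $k$ shares add up to at most $S_k$. This gives the second claim.
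\end{proof}

\section{Optimal WMMS Fairness}

A $1$-WMMS allocation can fail to exist already for two agents, which motivates
the following benchmark from~\cite{ACL19}.

\begin{definition}[Optimal WMMS]
The \emph{OWMMS ratio} $\alpha^*$ of an instance is the least
$\alpha\in[1,\infty)$ such that the instance has an $\alpha$-WMMS allocation.
We set $\OWMMS_i=\alpha^*\WMMS_i$.
\end{definition}

Since $\alpha^*\ge1$ and $\WMMS_i\le0$, we have
\begin{equation}\label{eq:owmms}
4\,\WMMS_i\ \ge\ (4+\epsilon)\,\OWMMS_i\qquad\text{for every }\epsilon\ge0 .
\end{equation}
It is therefore enough to find a $4$-WMMS allocation.

\section{Approximation Algorithm}

We start with a subroutine that allocates all but a few of the chores. The main
algorithm calls it repeatedly on whatever remains.

\subsection{Proportional Allocation with Leftovers}

The subroutine $\Pick$ (Algorithm~\ref{alg:pick}) divides a set $R$ among
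agents $1,\dots,k$ according to given proportions $q_1,\dots,q_k$. Turn $t$ is
the pick made when exactly $t$ chores remain, and $T_i$ is the set of turns
owned by agent $i$. If $|R|<k$, both loops are empty.

\begin{algorithm}[htbp]
\caption{$\Pick$ -- Allocating All but at Most $k-1$ Chores}
\label{alg:pick}
\begin{algorithmic}[1]
\REQUIRE A set $R$ of $r$ chores and numbers $q_1,\dots,q_k\ge0$ with sum $1$.
\ENSURE Disjoint bundles $Y_1,\dots,Y_k\subseteq R$.
\STATE Start with $T_i=Y_i=\emptyset$ for $i=1,\dots,k$.
\FOR{$t=k$ up to $r$}
\STATE Choose any $i\le k$ with $|T_i|+1\le q_it$, and add $t$ to $T_i$.
\label{step:turn}
\ENDFOR
\FOR{$t=r$ down to $k$}
\STATE The agent $i$ with $t\in T_i$ adds her least costly unpicked chore of
$R$ to $Y_i$.
\ENDFOR
\RETURN $Y_1,\dots,Y_k$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:pick}
$\Pick$ is well defined, leaves at most $k-1$ chores of $R$ unallocated, and
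ensures $D_i(Y_i)\le q_iD_i(R)$ for every $i\le k$.
\end{lemma}

\begin{proof}
When Step~\ref{step:turn} considers $t$, exactly $t-k$ turns have been
assigned, so
\[
\sum_{i\le k}\bigl(|T_i|+1\bigr)=t=\sum_{i\le k}q_it .
\]
Hence a suitable agent exists. The second loop leaves $\min\{r,k-1\}$ chores.

Fix $i\le k$. The rule in Step~\ref{step:turn} guarantees
$|T_i\cap\{1,\dots,t\}|\le q_it$ for every $t$. Let $d_1\ge\dots\ge d_r$ be the
costs of the chores of $R$ to agent $i$, and let $d_{r+1}=0$. Any $t$ chores of
$R$ include one of cost at most $d_t$, so her pick at a turn $t\in T_i$ costs
at most $d_t$. Summing by parts,
\[
D_i(Y_i)\le\sum_{t\in T_i}d_t
=\sum_{t=1}^{r}\bigl|T_i\cap\{1,\dots,t\}\bigr|\,(d_t-d_{t+1})
\le q_i\sum_{t=1}^{r}t\,(d_t-d_{t+1})
=q_iD_i(R).\qedhere
\]
\end{proof}

\subsection{Allocating All the Chores}

Lay the shares side by side on $(0,1]$, largest first, so that agent $i$
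occupies the interval $(S_{i-1},S_i]$. Algorithm $\Halve$
(Algorithm~\ref{alg:halve}) proceeds in rounds $x=1,\frac12,\frac14,\dots$. In
round $x$, the agents work in proportion to how much of $(x/2,x]$ they occupy.
Accordingly, let
\[
\ell_i(x)=\text{the length of }(S_{i-1},S_i]\cap(x/2,x].
\]

\begin{algorithm}[htbp]
\caption{$\Halve$ -- Computing a $4$-WMMS Allocation}
\label{alg:halve}
\begin{algorithmic}[1]
\REQUIRE An instance with $s_1\ge\dots\ge s_n$.
\ENSURE An allocation $X=\langle X_1,\dots,X_n\rangle$.
\STATE Start with $R=M$, $x=1$ and all bundles $X_i$ empty.
\WHILE{$R\ne\emptyset$}
\STATE Let $k$ be the index with $S_{k-1}<x\le S_k$.
\STATE Run $\Pick$ on $R$ with $q_i=2\ell_i(x)/x$ for $i=1,\dots,k$.
\STATE Move each returned bundle $Y_i$ from $R$ to $X_i$, and replace $x$ by
$x/2$.
\ENDWHILE
\RETURN $X$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
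On every chore allocation instance with additive valuations, $\Halve$ runs in
polynomial time and returns an allocation $X$ such that, for every agent $i$
and every $\epsilon\ge0$,
\[
V_i(X_i)\ \ge\ 4\,\WMMS_i\ \ge\ (4+\epsilon)\,\OWMMS_i .
\]
\end{theorem}

\begin{proof}
In round $x$, the intervals of agents $1,\dots,k$ cover $(x/2,x]$. Thus the
$q_i$ sum to $1$ and Lemma~\ref{lem:pick} applies.

Fix an agent $i\in N$. We claim that $D_i(R)\le2x\F_i$ at the start of round
$x$. For $x=1$ this follows from Lemma~\ref{lem:few}. After round $x$ at most
$k-1$ chores remain, and by Lemma~\ref{lem:few} they cost her at most
$S_{k-1}\F_i\le x\F_i$. This is the claim for round $x/2$.

In round $x$, agent $i$ receives nothing if $i>k$. Otherwise, by
Lemma~\ref{lem:pick} and the claim, she receives chores of total cost at most
\[
\frac{2\ell_i(x)}{x}\cdot2x\F_i=4\,\ell_i(x)\,\F_i .
\]
The intervals $(x/2,x]$ of different rounds are disjoint, so
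$\sum_x\ell_i(x)\le s_i$. Hence $D_i(X_i)\le4s_i\F_i$, which is the first
inequality. The second is~\eqref{eq:owmms}.

Finally, $s_1\ge1/n$, so a round with $x\le1/n$ has $k=1$ and leaves no chore.
All chores are therefore allocated within $\lceil\log_2n\rceil+1$ rounds. A
round takes $O(n)$ operations to set up, and each of the $m$ turns takes $O(n)$
operations to assign and $O(m)$ to play. All numbers involved have polynomial
bit length.
\end{proof}

Note that the number of chores left by a round is $\min\{r,k-1\}$ whatever the
agents pick. With ties in Step~\ref{step:turn} of $\Pick$ broken by index, the
whole order of turns is thus determined by the shares and $m$. In other words,
$\Halve$ is a single picking sequence that can be announced before the
valuations are known.

\paragraph{Example}
Take shares $(0.4,0.3,0.2,0.1)$ and $m=7$, and give each turn to the suitable
agent of largest index. Table~\ref{tab:example} lists the three rounds. The
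resulting sequence $2,3,4,3,2,1,1$ gives a $4$-WMMS allocation for all additive
valuations of the seven chores.

\begin{table}[htbp]
\centering
\begin{tabular}{ccc|cc}
Round $x$ & $k$ & $(q_1,\dots,q_k)$ & Turns played & Their owners\\
\hline
$1$   & $4$ & $(0,\,0.4,\,0.4,\,0.2)$ & $7,6,5,4$ & $2,3,4,3$\\
$1/2$ & $2$ & $(0.6,\,0.4)$           & $3,2$     & $2,1$\\
$1/4$ & $1$ & $(1)$                   & $1$       & $1$
\end{tabular}
\caption{A run of $\Halve$ with four agents and seven chores.}
\label{tab:example}
\end{table}

\section{Conclusions}

For chores with additive valuations, we showed that a picking sequence built
from the shares and the number of chores yields a $4$-WMMS allocation. This
gives an elementary proof of the $(4+\epsilon)$-approximation theorem for
OWMMS. Together with the lower bound of~\cite{NER26}, it places the best WMMS
ratio valid on all such instances between $e$ and $4$. We leave its exact value
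open.

\end{document}
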